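# Terminological Reasoning over Finite Planar Models Is Undecidable: A Dichotomy for $\mathcal{ALC}$ and $\mathcal{ALCNR}$ on Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Every satisfiable knowledge base in the concept language $\mathcal{ALCNR}$ has a finite model. We study reasoning when the underlying graph of that model must belong to a prescribed class, such as the planar graphs. There are three results. First, satisfiability over finite planar interpretations is undecidable, already for $\mathcal{ALC}$-TBoxes with one role, that is, for basic modal logic with a global axiom. Second, for every $t$, no algorithm separates the TBoxes with a finite planar model from those whose finite models all contain the complete graph $K_t$ as a minor. Third, we classify all minor-closed classes of graphs. For every language between $\mathcal{ALC}$ and $\mathcal{ALCNR}$, satisfiability over the finite interpretations in such a class is decidable exactly when the class has bounded treewidth or contains all graphs. In these two cases it is in EXPTIME.

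## 1. Introduction

Two properties are commonly used to explain why terminological knowledge representation systems admit complete reasoning. Models can be unravelled into trees (Vardi, 1997), and the trees can be folded back into finite models. The calculus of Buchheit, Donini, and Schaerf (1993) for $\mathcal{ALCNR}$ uses both. It grows a tree until an object repeats an earlier one, its witness, and then lets the object borrow the successors of the witness.

Folding destroys the shape of the tree, and the shape may matter. A knowledge base about a map, a network of pipes or one layer of a circuit describes a structure that is both finite and planar. Neither an infinite tree nor an arbitrary finite graph is then an acceptable counterexample to an inference. Buchheit et al. close their paper by proposing to obtain reasoning procedures with a precise semantics by restricting the admissible models, for instance in size. For restrictions of shape, this raises two questions.

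1. Can one decide whether a knowledge base has a model that is both finite and planar?
2. For which classes $\mathcal C$ of graphs can one decide whether it has a finite model whose graph lies in $\mathcal C$?

Many natural restrictions of shape are closed under minors. Examples are forests, series-parallel graphs, planar graphs and the graphs on a fixed surface. Known methods cover the two ends of this range: the finite model property for all graphs, and tree automata for bounded treewidth. In between, the usual undecidability proofs do not apply. They need a formula forcing two paths to meet, and an $\mathcal{ALC}$-TBox cannot force any cycle.

We answer the first question negatively and the second for all minor-closed classes (Theorem 3.12).

> Let $\mathcal C$ be a minor-closed class of finite graphs, and take any concept language between $\mathcal{ALC}$ and $\mathcal{ALCNR}$. It is decidable whether a knowledge base has a finite model with graph in $\mathcal C$ if and only if $\mathcal C$ has bounded treewidth or contains all graphs.

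The idea is that paths can be made to meet for lack of room. If almost every element needs four neighbours in a finite bipartite graph on a fixed surface, Euler's formula forces almost every face to be a square. Most of the work goes into controlling the exceptional faces, and into passing from surfaces to arbitrary excluded minors.

Section 2 fixes the notation. Section 3 proves the result, first for surfaces and then in general. Section 4 compares it with earlier work, and Section 5 discusses its scope.

## 2. Preliminaries

### 2.1 Concept Languages and Knowledge Bases

Concepts of $\mathcal{ALC}$ are built from concept names, $\top$ and $\bot$ by $\sqcap$, $\sqcup$, $\neg$, $\forall R.C$ and $\exists R.C$, where $R$ is a role name. The language $\mathcal{ALCNR}$ also allows conjunctions of role names as roles, and number restrictions $(\geq n\,R)$ and $(\leq n\,R)$. The semantics is the standard one, with unique names.

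A TBox is a finite set of inclusions $C\sqsubseteq D$. An ABox is a finite set of assertions $C(a)$ and $R(a,b)$. A knowledge base $\Sigma$ consists of a TBox and an ABox.

### 2.2 Restricted Models

Graphs are finite and simple. A *minor* is obtained by deleting vertices and edges and contracting edges. We follow Diestel (2017) for treewidth and surfaces. The *Euler genus* of a closed surface is $2$ minus its Euler characteristic.

The *graph* of a finite interpretation has the domain as its vertex set. Two distinct elements are adjacent if some role name relates them in either direction. We call $\Sigma$ *$\mathcal C$-satisfiable* if it has a finite model whose graph belongs to $\mathcal C$.

**Example 2.1** The TBox $\{\top\sqsubseteq(\geq 7\,\mathtt{BORDERS})\}$ holds in an infinite tree. It also holds on seven elements with the full relation, whose graph $K_7$ embeds in the torus. It has no finite planar model, because each element needs six neighbours other than itself. $\square$

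A concept $C$ is nonempty in an admissible model of $\Sigma$ exactly when $\Sigma$ with $C(a)$ added is $\mathcal C$-satisfiable, for $a$ either fresh or one of the individuals of $\Sigma$. Subsumption and instance checking then reduce to unsatisfiability in the usual way. Conversely, each of these services decides satisfiability. We therefore consider only $\mathcal C$-satisfiability.

### 2.3 Systems of Types

A *system* is a finite set of *types*. Each type has at most four *ports*, and each port has a set of *permitted* types. A *realization* is a finite nonempty set $V$ in which each $v$ has a type and, for each port $d$ of that type, a successor $v\cdot d\in V$ of a permitted type. Its graph joins $v$ to $v\cdot d$ whenever they differ. The realization is *symmetric* if, for each $v$, the map $d\mapsto v\cdot d$ is a bijection onto the neighbours of $v$.

We shall describe a system by a finite set of labels, which determine the ports, and by rules relating the label of $v$ to those of all its successors. The types are then the tuples consisting of a label and successor labels that obey the rules. A port permits the types whose own label is the one listed for that port.

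## 3. Undecidability Result

Subsection 3.1 constructs a labelling of the plane that cannot be carried by a large torus, even one with a bounded number of defects. Subsection 3.2 uses it to prove undecidability on surfaces. Subsection 3.3 reduces excluded minors to surfaces, and Subsection 3.4 derives the classification.

### 3.1 An aperiodic labelling that tolerates defects

Fix $c\geq1$ and put $\ell=2c+1$. Let $\Theta$ be the matrix of the map
$$(z_0,\dots,z_{\ell-1})\mapsto(z_1,\dots,z_{\ell-1},2z_0).$$
Its characteristic polynomial $x^\ell-2$ is irreducible over $\mathbb Q$.

An *arithmetic label* is a tuple $(\xi,\eta,\alpha,\beta)$. Here $\xi,\eta\in\{1,2\}^\ell$ are column vectors with $\xi_0=\eta_0=1$, and $\alpha,\beta$ are integer $\ell\times\ell$ matrices with entries in $[-17,17]$. For a labelled set with maps $\varepsilon$ (east) and $\nu$ (north), consider the following equations at a point $p$:
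$$
\begin{gathered}
\xi(\nu p)=\xi(p),\qquad \eta(\varepsilon p)=\eta(p),\\
2\bigl(\Theta\xi\eta^{T}-\xi\eta^{T}\Theta^{T}\bigr)(p)=\alpha(p)+\beta(\varepsilon p)-\alpha(\nu p)-\beta(p).
\end{gathered}\tag{1}
$$

**Lemma 3.1 (Aperiodicity)**

1. *The plane $\mathbb Z^2$, with its two unit translations, has a labelling satisfying (1) everywhere.*
2. *There is a number $n_c$ with the following property. If $\varepsilon,\nu$ are permutations of a finite labelled set $V$, and both (1) and $\varepsilon\nu p=\nu\varepsilon p$ hold at all but at most $c$ points, then $|V|\leq n_c$.*

*Proof.* 1. Let $\theta=2^{1/\ell}$. At $(x,y)$ put
$$\xi_i=\lfloor\theta^i(x+1)\rfloor-\lfloor\theta^ix\rfloor,\qquad \eta_j=\lfloor\theta^j(y+1)\rfloor-\lfloor\theta^jy\rfloor .$$
For fixed $i,j<\ell$, let $h=\lfloor\theta^ix\rfloor+\lfloor\theta^jy\rfloor$ and $h'=\lfloor\theta^{i+1}x\rfloor+\lfloor\theta^{j+1}y\rfloor$. The difference $\delta=h'-\theta h$ satisfies $|\delta|\leq4$. For adjacent points $p,p'$ define the integer
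$$\varphi(p,p')=\bigl(h'(p)+h'(p')\bigr)\bigl(h(p')-h(p)\bigr)-\lfloor\theta h(p')^2\rfloor+\lfloor\theta h(p)^2\rfloor .$$
It differs from $(\delta(p)+\delta(p'))(h(p')-h(p))$ by less than $1$, so $|\varphi|\leq17$.

Put $\alpha_{ij}(p)=\varphi(p,\varepsilon p)$ and $\beta_{ij}(p)=\varphi(p,\nu p)$. On the right-hand side of the matrix equation the terms $\lfloor\theta h^2\rfloor$ cancel. The remaining terms sum to $2((\Theta\xi)_i\eta_j-\xi_i(\Theta\eta)_j)$, as required.

2. Call a point *exceptional* if one of the conditions fails there. Let $O$ be an orbit of the group generated by $\varepsilon$ and $\nu$, and put
$$\Omega=\sum_{p\in O}\xi(p)\eta(p)^T,\qquad \Lambda=\Theta\Omega-\Omega\Theta^T .$$
Note that $\Omega_{00}=|O|$.

We first show that $\Omega$ has rank at most $c$. Distinguish the exceptional points of $O$, or one arbitrary point if there are none. Cut the $\varepsilon$-cycles after each distinguished point. This gives at most $c$ pieces, together with some uncut cycles. The vector $\eta$ is constant on each piece and on each uncut cycle, so their $\xi$-sums span a space containing all columns of $\Omega$.

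The permutation $\nu$ maps an uncut cycle onto an $\varepsilon$-cycle with the same $\xi$-sum. Iterating $\nu$ must reach a cycle that was cut, since otherwise the iterates would form a proper invariant subset of $O$. Hence the $\xi$-sums of the pieces already span that space, and the rank is at most $c$.

The right-hand side of the matrix equation in (1) sums to zero over $O$. Only exceptional points therefore contribute to $\Lambda$, and $\Lambda$ belongs to a finite set depending only on $c$.

Suppose that two rational matrices of rank at most $c$ give the same $\Lambda$. Their difference $\Delta$ satisfies $\Theta\Delta=\Delta\Theta^T$. Its column space is thus a rational $\Theta$-invariant subspace of dimension at most $2c<\ell$. Irreducibility gives $\Delta=0$.

So only finitely many matrices $\Omega$ can occur, which bounds $|O|$. An orbit without exceptional points would have $\Lambda=0$, hence $\Omega=0$, which is impossible. Thus there are at most $c$ orbits. $\square$

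### 3.2 Realizations on a surface

We reduce from the following problem. Given a finite set $W$ of Wang tiles and a colour called white, does $W$ tile some rectangle with an entirely white boundary? If so, we call $W$ *positive*. The problem is undecidable, by the standard encoding of a halting computation inside a frame (see Yang, 2014).

Let $W'$ be the product of $W$ with the three tiles whose left, top, right and bottom colours are $1111$, $0000$ and $1100$. The *border colour* is $(\text{white},1)$ on the left and top, and $(\text{white},0)$ on the right and bottom. We use three facts about $W'$.

- If $W$ is positive, then $W'$ tiles an $n\times n$ square with border colours whenever $n$ is a multiple of both sides of a white rectangle. Repeat that rectangle, and put $1100$ on the diagonal.
- If $W$ is not positive, then $W'$ tiles no rectangle with border colours.
- $W'$ never tiles an infinite or half-infinite strip with border colours on its two long sides. Indeed, the number of colours $1$ across the strip changes by one, always in the same direction, from each cross-section to the next.

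Fix $g\geq1$, and put
$$b=4608+384g,\qquad r=96g,\qquad r'=6(b+1)r,\qquad c=3(r+5r').$$
Use the arithmetic labels for this $c$, and choose an even number $q\geq6$ with $q>n_c$.

The intended realization consists of the integer points on the surface of the cube $[0,bn]^3$, where $q$ divides $n$. Each face of the cube is divided into $b^2$ blocks of side $n$, and each block is tiled by $W'$. The labels must describe this structure without knowing $n$.

A *mark* is a pair $(z,\rho)$ with $z\in\{0,\frac12,1,\dots,b\}$ and $\rho\in\mathbb Z/q$, where $\rho=0$ if $z$ is an integer. It is a *wall mark* if $z$ is an integer, and *extreme* if $z\in\{0,b\}$. A mark $(z',\rho+1)$ *follows* $(z,\rho)$ if $z'\in\{z,z+\frac12\}$. In the intended realization, a coordinate $x$ has $\rho=x\bmod q$. It has $z=x/n$ if this is an integer, and $z=\lfloor x/n\rfloor+\frac12$ otherwise.

A label of the system $\mathcal S_g(W)$ contains three marks, one for each axis, at least one of them extreme. Its ports are among the unit vectors $\pm e_i$. The vector $e_i$ is a port if some other mark is extreme and $z_i<b$. The vector $-e_i$ is a port if some other mark is extreme and $z_i>0$. Two ports on different axes *span* if the mark on the third axis is extreme.

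We distinguish three sorts of vertices by their marks.

- A *wall vertex* has at least two wall marks.
- A *crossing* has three wall marks.
- A *corner* has three extreme marks.

Corners have three ports, and all other vertices have four.

A label also contains an arithmetic label, and a tile of $W'$ for each spanning pair $e_i,e_j$ with $i<j$. The tile represents the unit square whose lower left vertex is $v$, with axis $i$ horizontal. The rules at $v$ are as follows.

1. The $i$-th mark of $v\cdot e_i$ follows that of $v$, and the $i$-th mark of $v$ follows that of $v\cdot(-e_i)$. These steps leave the other marks unchanged.
2. Consider the tile of $v$ for $e_i,e_j$. Its left side has the border colour if the $i$-th mark of $v$ is a wall mark. Its right side has the border colour if the $i$-th mark of $v\cdot e_i$ is a wall mark, and otherwise matches the corresponding tile of $v\cdot e_i$. The same conditions hold vertically.
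3. If $e_i,e_j$ span, $i<j$, and none of $v$, $v\cdot e_i$, $v\cdot e_j$ is a wall vertex, then (1) holds with $\varepsilon v=v\cdot e_i$ and $\nu v=v\cdot e_j$.

Until Theorem 3.5, suppose that $W$ is not positive and that $V$ is a realization whose graph embeds in a surface of Euler genus at most $g$. We may assume that the graph is connected and that the embedding is cellular.

A step $d$ adds $d$ to the vector of the three residues. Hence the graph is bipartite, and the successors of a vertex are distinct. Moreover, $v\cdot d\cdot d'=v$ implies $d'=-d$. Call the step $(v,d)$ *reversible* if $v\cdot d\cdot(-d)=v$.

Let $u$ be the number of irreversible steps and $\kappa$ the number of corners. The graph has $(4|V|-\kappa+u)/2$ edges, and every face $f$ has even length $|f|\geq4$. Euler's formula gives
$$e:=u+\sum_f(|f|-4)\;\leq\;\kappa+4g.\tag{2}$$

A vertex is *regular* if every incident face has length four and has no edge arising from an irreversible step. Longer faces have total length at most $3\sum_f(|f|-4)$, and each edge lies on at most two faces. So there are at most $8e$ irregular vertices.

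**Lemma 3.2 (Commutation)** *All steps from a regular vertex $v$ are reversible. If its ports $d,d'$ span, then $v\cdot d\cdot d'=v\cdot d'\cdot d$.*

*Proof.* Every edge at $v$ lies on a face incident with $v$. So the steps along these edges are reversible, and the neighbours of $v$ are exactly its successors.

Let $d,d'$ be consecutive ports in the cyclic order around $v$. The face between them is a 4-cycle. Its fourth vertex is $v\cdot d\cdot d_1=v\cdot d'\cdot d_2$, where $d_1\neq-d$. Comparing residues and using $q\geq6$, we get $d+d_1=d'+d_2\neq0$ in $\mathbb Z^3$. As $d\neq d'$, it follows that $d_1=d'$ and $d_2=d$.

Thus consecutive ports commute and are not opposite. At a corner, all pairs of ports are consecutive. At any other vertex, two of the ports are opposite, so the other two alternate with them. In both cases every spanning pair is consecutive. $\square$

A walk made of reversible steps can be retraced from its end. In particular, suppose that such a walk keeps one direction and starts at a wall mark on the axis of that direction. Then it never repeats a vertex. Retracing a repetition would return it to its start, although $z$ has changed monotonically and strictly.

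**Lemma 3.3 (Few irregular vertices)** *There are at most $r$ irregular vertices.*

*Proof.* We first bound the number of crossings. At a crossing $v$, choose spanning ports $d,d'$. Consider all walks from $v$ that go first in direction $d$ and then in direction $d'$. Each leg may be empty, and it stops no later than the next wall mark on its axis.

Suppose that all vertices on these walks are regular. Then each leg can be continued to the next wall mark in finitely many steps. By Lemma 3.2 the walks are the image of a rectangular grid. Rules 1 and 2 give a tiling of that rectangle with border colours, a contradiction.

So one of the walks has a first irregular vertex. We can recover $v$ from this vertex, the pair $(d,d')$, and the information which legs are empty, by retracing each nonempty leg to the preceding wall mark. There are 24 ordered pairs of perpendicular directions. Hence there are at most $24\cdot4\cdot8e=768e$ crossings.

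Now walk straight from each corner through each of its three ports. Stop after the first irreversible step, or when the port is no longer available. By retracing, these $3\kappa$ walks have no step in common. So at most $u$ of them end with an irreversible step. Each of the others visits more than $b$ crossings, and a crossing lies on at most six of them. Therefore
$$3\kappa\leq u+6\cdot768e/b\leq2e .$$
Together with (2), this gives $\kappa\leq8g$ and $e\leq12g$. Thus $8e\leq r$. $\square$

**Lemma 3.4 (Few wall vertices)** *There are at most $r'$ wall vertices.*

*Proof.* A wall vertex $v$ has a wall mark on some axis $i$ and an extreme mark on another axis. Let $j$ be the third axis. Walk along axis $i$, towards its farther end, until $b/2$ further wall marks have been met.

Suppose that all vertices of the walk are regular. It then crosses $b/2$ different intervals $[a,a+1]$, with $a$ an integer, of values of $z_i$. A value belongs to at most two such intervals, and $b/2>2r$. So for one of these intervals, all vertices of $V$ with $z_i$ in the interval are regular.

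Take the part of the walk that crosses this interval. By Lemma 3.2 it can be translated repeatedly along axis $j$. Translate it in both directions, stopping at wall marks of that axis. If it already lies at such a mark, use just one available direction. We obtain a tiled rectangle, strip or half-strip with border colours. All three are impossible.

Hence the walk has a first irregular vertex. This vertex, the direction, and the initial value of $z_i$ determine $v$ by retracing. There are at most $6(b+1)r$ possibilities. $\square$

**Theorem 3.5 (Surfaces)** *If $W$ is positive, then $\mathcal S_g(W)$ has a symmetric realization with a planar graph. Otherwise it has no realization whose graph embeds in a surface of Euler genus at most $g$.*

*Proof.* If $W$ is positive, take the cube described above, for a suitable multiple $n$ of $q$. Tile each block by $W'$. Give each point that is not a wall vertex the label from Lemma 3.1.1 at its two nonextreme coordinates. The other arithmetic labels are arbitrary. All rules hold.

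Otherwise, suppose that $V$ is as above. A vertex $v$ that is not a wall vertex has exactly one spanning pair $e_i,e_j$ with $i<j$. Let $V'$ consist of those regular $v$ for which none of $v$, $v\cdot e_i$, $v\cdot e_j$ is a wall vertex. By Lemmas 3.3 and 3.4 and reversibility, $|V\setminus V'|\leq r+5r'$.

The maps $\varepsilon v=v\cdot e_i$ and $\nu v=v\cdot e_j$ are injective on $V'$, since the image determines the axes and the step is reversible. Extend them to permutations of $V$. They commute and satisfy (1) at $v$ whenever $v,\varepsilon v,\nu v\in V'$. This leaves at most $c$ exceptions, so $|V|\leq n_c<q$.

On the other hand, walk along an axis that has ports, in the positive direction. Either we can take $q$ steps, or we reach $z=b$, from where we can take $q$ steps in the negative direction. In both cases we see all $q$ residues. So $|V|\geq q$, a contradiction. $\square$

### 3.3 From excluded minors to surfaces

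We now translate a system into a TBox, replacing each vertex by a large square grid.

The *positions* are the points of $\{1,\dots,N\}^2$. Number the positions on each side of this square from $1$ to $N$, clockwise. A *kind* is a type together with an *exit side* and an *entry side* for each port, the exit sides being distinct.

For a system $\mathcal S$, the TBox $\mathcal T_N(\mathcal S)$ has one role name $R$, and a concept name $A_{\gamma,p}$ for each kind $\gamma$ and position $p$. It states that these names partition the domain. It also contains
$$A_{\gamma,p}\sqsubseteq\exists R.A_{\gamma,p'}\qquad\text{for grid neighbours }p,p',\tag{3}$$
$$A_{\gamma,p}\sqsubseteq\exists R.\bigsqcup_{\gamma'}A_{\gamma',p'}.\tag{4}$$
There is an inclusion (4) for each port of $\gamma$ and each $z\leq N$. In it, $p$ is position $z$ on the exit side, $p'$ is position $N+1-z$ on the entry side, and $\gamma'$ ranges over the kinds whose type the port permits.

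**Lemma 3.6** *If $\mathcal S$ has a symmetric realization with a planar graph, then $\mathcal T_N(\mathcal S)$ has a finite model whose graph is planar and has maximum degree at most four.*

*Proof.* Replace each vertex of a plane drawing by a small $N\times N$ grid. Assign its edges to distinct sides in their clockwise order. Replace each edge by $N$ parallel edges between the two assigned sides. These assignments determine the kinds. Let $R$ be the resulting adjacency relation. $\square$

For the converse we use the structure theorem of Robertson and Seymour (2003), in the form given by Diestel (2017, Chapter 12). An *adhesion set* of a tree-decomposition is the intersection of two adjacent bags. The *torso* of a bag is the subgraph it induces, with each adhesion set at that bag made into a clique.

**Structure theorem.** *For every $t$ there is $k\geq1$ such that every graph without a $K_t$ minor has a tree-decomposition with the following properties. All adhesion sets have size at most $k$. Each torso, after deletion of at most $k$ vertices, is a union $H_0\cup H_1\cup\dots\cup H_k$, where:*

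- *$H_0$ is embedded in a surface of Euler genus at most $k$, avoiding the interiors of $k$ disjoint closed discs and meeting their boundaries only in vertices;*
- *$H_1,\dots,H_k$ are disjoint and possibly empty, and $H_i$ shares with $H_0$ exactly the vertices on the $i$-th boundary;*
- *for $i\geq1$, the graph $H_i$ has a path-decomposition with bags $U_y\ni y$ of size at most $k$, indexed by those boundary vertices $y$ in their order along the boundary.*

The graphs $H_1,\dots,H_k$ are called *vortices*, and the boundaries are called *cuffs*. The bounds on genus and adhesion follow from the cited form by enlarging $k$.

Fix $t$ and the corresponding $k$, and put
$$m=k2^k(4k+4),\qquad M=2m,\qquad s=5M+3k .$$

We need one standard consequence. In $H_0\cup\dots\cup H_k$, the vertices within distance $M$ of the vortices induce a graph with a tree-decomposition whose bags have size at most some $h\geq k$ depending only on $k$. To see this, restrict $H_0$ to these vertices. Join consecutive vertices of each cuff, and add in each disc a vertex adjacent to all its cuff vertices. The components of this graph have bounded diameter and genus, and hence bounded treewidth (Eppstein, 2000). Now replace each cuff vertex $y$ in a bag by $U_y$.

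Choose a multiple $w$ of $3M$ with $w/3>\max(2s+1,2h)$, and put $N=(12s+4)w$.

Suppose that $\mathcal T_N(\mathcal S)$ has a finite model whose graph has no $K_t$ minor. For each element, fix a witness for each applicable inclusion (3) and (4). Call the moves to these witnesses *grid steps* and *port steps*, respectively. Let $G$ be the subgraph they define, and fix a decomposition of $G$ as in the structure theorem. Every walk in the square of positions can be followed by grid steps from any element at its initial position.

For a set $Z$ of fewer than $N$ vertices, let $\mathrm{pos}(Z)$ be its set of positions. In the square with $\mathrm{pos}(Z)$ deleted, all complete rows and columns lie in one component. A vertex is *$Z$-free* if its position lies in that component.

A *branch* at a bag $B$ consists of the vertices outside $B$ that occur in the bags beyond one edge of the decomposition tree at $B$. The adhesion set of that edge separates the branch from the rest of $G$.

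**Lemma 3.7 (Choice of a bag)** *There are a set $X$ with $|X|\leq2s$, a component $Y$ of $G-X$ containing an $X$-free vertex, and a bag $B$, such that:*

1. *if $|Z|\leq s$, then all $(X\cup Z)$-free vertices of $Y$ lie in one component of $G-Z$;*
2. *a branch at $B$ with adhesion set $Z$ contains no $(X\cup Z)$-free vertex of $Y$.*

*Proof.* Choose $X$ with $|X|\leq2s$ and a component $Y$ containing an $X$-free vertex so that $|Y|$ is least. Such pairs exist, as $X=\emptyset$ shows.

Suppose that $v,v'$ violate the first claim. One of their two components in $G-Z$ contains at most $s$ vertices of $X$. Say it is the component $C$ of $v$, and put $X'=Z\cup(X\cap C)$. Then $|X'|\leq2s$ and $v$ is $X'$-free. The component of $v$ in $G-X'$ is contained in $Y\setminus\{v'\}$, contradicting minimality.

For each adhesion set $Z$, some vertex of $Y$ is $(X\cup Z)$-free. We reach one by grid steps from an $X$-free vertex, avoiding $\mathrm{pos}(X)$. Orient each edge of the decomposition tree towards the side containing these vertices. Let $B$ be the bag at a sink. $\square$

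Let $G^*$ be the torso of $B$. Write $G^*-X_0=H_0\cup\dots\cup H_k$ as in the structure theorem, where $|X_0|\leq k$. The *trace* of a path of $G$ is the subsequence of its vertices in $B$. A nonempty trace is a path of $G^*$.

Divide the rows of the square into $12s+4$ bands of width $w$, and likewise the columns. Choose $\iota$ with $2\leq\iota\leq6s+2$ such that the horizontal and vertical bands numbered $\iota$ and $12s+5-\iota$ avoid $\mathrm{pos}(X\cup X_0)$. This is possible because each of these at most $3s$ positions excludes at most two values. Call the four chosen bands *lanes*.

The lanes have eight disjoint $w\times w$ end squares. A port step from one end square leads into a different one. The set $Y$ has vertices at every lane position, and it is closed under all steps that end in a lane.

We shall recognize free vertices by the following test.

> **Segment test.** Let $|Z|\leq s$. If the position of $v$ lies on a horizontal or vertical segment of more than $s$ positions, contained in a lane and avoiding $\mathrm{pos}(Z)$, then $v$ is $(X\cup Z)$-free.

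Indeed, a segment across the lane meets more than $s$ complete lines of the lane. One of these avoids $\mathrm{pos}(Z)$, and all avoid $\mathrm{pos}(X)$. A segment along the lane meets a cross-section of the lane that avoids $\mathrm{pos}(Z)$, and the first case applies to that cross-section.

Partition the square into $M\times M$ *boxes*. A box is *central* if it lies in the middle third of the width of a lane. A *spine* is a path in $Y$ with $M$ vertices, whose edges come from grid steps and whose positions form a row or column of a central box. A path is *clean* if it contains no vertex of a vortex.

**Lemma 3.8 (Starting)** *Every spine meets $B$, and there is a clean spine.*

*Proof.* A spine avoiding $B$ lies in a branch, say with adhesion set $Z$. Since $M>k$, one of the perpendicular lines through its positions avoids $\mathrm{pos}(Z)$. The segment test then contradicts Lemma 3.7.2.

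Let $Q$ be the square of side $w/3$ in which the middle thirds of two lanes cross. Let $F$ consist of the vertices of $Y$ with positions in $Q$. Every vertex of $F$ lies on a spine, obtained by stepping left and right from it.

Suppose that no spine is clean. By taking traces, we see that each vertex of $F\cap B$ is within distance $M$ of a vortex in $G^*-X_0$. So $G^*[F\cap B]$ has a rooted tree-decomposition with bags $B_x$ of size at most $h$.

For each branch, the part of its adhesion set lying in $F$ is a clique of $G^*$, and so lies in some $B_x$. Attach the branch to that node. Let $F_x$ consist of the vertices of $F$ in the bags and attached branches of the subtree at $x$.

Choose a deepest node $x$ such that $F_x$ contains a vertex $v$ whose row avoids $\mathrm{pos}(B_x)$. The root has this property. As $v\notin B_x$, it lies either in $F_y$ for a child $y$ of $x$, or in a branch attached to $x$. Let $Z$ be $B_y$ or the adhesion set of the branch, respectively.

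Within $Q$, step along the row of $v$ to a column avoiding $\mathrm{pos}(B_x\cup Z)$. Then step along this column to a row avoiding the same set. Both exist because $w/3>2h$. The walk stays in $F\setminus B_x$, and therefore in $F_y$ or in the branch. The first case contradicts the choice of $x$. The second contradicts Lemma 3.7.2, by the segment test. $\square$

Let $P$ be a spine. Choose a direction perpendicular to it such that no side without a port lies within $2s+1$ steps ahead. From each $v\in P$ take $2s+1$ steps straight ahead. At an exit side, take the port step and continue away from the entry side. The resulting path, without $v$, is the *ray* of $v$. Its first $2M$ vertices form the *tooth* of $v$.

The rays stay in the lanes. All vertices of $P$ have the same kind, so all rays that cross a side use the same entry side. Consequently, the vertices of $P$ and its rays have pairwise distinct positions.

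**Lemma 3.9 (Continuation)** *If $P$ is clean, then fewer than $m$ of its teeth in the chosen direction meet a vortex.*

*Proof.* Suppose that $m$ teeth do, and cut each at its first vortex vertex. The trace of $P$ is a nonempty path of $H_0$ that avoids the cuffs. Contract it to a point $o$ of the surface.

The first vertex of the trace of each cut tooth is adjacent in $G^*$ to the trace of $P$. This edge and all edges of the trace of the cut tooth have an endpoint outside the vortices, so they belong to $H_0$. We obtain $m$ arcs from $o$ to the cuffs, disjoint except at $o$.

At least $2^k(4k+4)$ of the arcs end on the same cuff. Extend these radially to the centre of its disc. The first homology group of the surface over $\mathbb Z/2$ has at most $2^k$ elements. So there are $4k+4$ extended arcs of which any two form a null-homologous simple closed curve. Such a curve separates the surface. Let $y_1,\dots,y_{4k+4}$ be their cuff vertices, in order.

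Let $Z$ be the union of $P$, $X_0$, the two teeth through $y_1$ and $y_{2k+3}$, and the bags $U_{y_1}$ and $U_{y_{2k+3}}$. Then $|Z|\leq5M+3k=s$.

The curve through $y_1$ and $y_{2k+3}$ divides $H_0-Z$ into two sides. The cuff interval between these two vertices lies on one side, and the rest of the cuff on the other. Each remaining vertex of this vortex occurs only in bags indexed inside that interval, or only in bags indexed outside it. Assign it to the corresponding side. Assign every other vortex to the side containing its cuff. No edge of $G^*-Z$ joins the two sides. By taking traces, no path of $G-Z$ joins them either.

On each side lie $2k+1$ of the other vertices $y_i$. The two vortex bags have at most $2k$ positions. So on each side there is a $y_i$ whose ray avoids those positions, and hence avoids all of $\mathrm{pos}(Z)$.

A ray crosses at most one side of the square. It therefore contains a straight segment of more than $s$ positions within a lane. By the segment test, both rays contain $(X\cup Z)$-free vertices of $Y$. They lie in different components of $G-Z$, contradicting Lemma 3.7.1. $\square$

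**Theorem 3.10 (Reduction to a surface)** *For every $t$ there are $k$ and $N$ with the following property. For every system $\mathcal S$, if $\mathcal T_N(\mathcal S)$ has a finite model whose graph has no $K_t$ minor, then $\mathcal S$ has a realization whose graph embeds in a surface of Euler genus at most $k$.*

*Proof.* Take the vertices of $Y$ that have lane positions and lie in no vortex. Join them by the edges that come from grid steps. Call a component of this graph a *patch* if it contains a spine. By Lemma 3.8, there is a patch, and every patch meets $B$. Grid steps preserve the kind, so each patch has a kind and a type.

Lemma 3.9 allows two operations on a clean spine.

- If the spine runs along a lane, we can turn it. Since $M=2m$, some vertex has clean teeth in both perpendicular directions. That vertex and its teeth contain a clean spine across the lane, in the same box.
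- If the spine runs across a lane, we can advance it, provided no side without a port lies within $2s+1$ steps ahead. A clean tooth contains a clean spine in the next box, possibly beyond a port step.

Given a patch and one of its ports, move a spine of the patch to a crossing of the middle thirds of two lanes. From there, move it along the lanes to the exit side of the port, and across that side. The proviso always holds, because lane crossings are at distance at least $w$ from the sides. Until the port step, we stay in the original patch. After it, we are in a patch of a permitted type. Choose this patch as the successor. The patches now form a realization of $\mathcal S$.

By taking traces, the intersections of the patches with $B$ are disjoint, nonempty and connected in $G^*$. Adjacent patches have adjacent intersections. These sets avoid $X_0$ and the vortices, so all the edges involved belong to $H_0$. The graph of the realization is therefore a minor of $H_0$. $\square$

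### 3.4 The classification

**Theorem 3.11 (Inseparability)** *For every $t$ there is a computable map from tile sets $W$ to $\mathcal{ALC}$-TBoxes with one role name, such that:*

1. *if $W$ is positive, the TBox has a finite model whose graph is planar and has maximum degree at most four;*
2. *otherwise, the graph of every finite model has a $K_t$ minor.*

*Hence $\mathcal C$-satisfiability is undecidable for every class $\mathcal C$ that contains the planar graphs of maximum degree at most four and excludes some fixed graph as a minor.*

*Proof.* Take $k$ and $N$ from Theorem 3.10, and map $W$ to $\mathcal T_N(\mathcal S_k(W))$. All constants depend only on $t$, so the map is computable. The first claim follows from Theorem 3.5 and Lemma 3.6. The second follows from Theorems 3.5 and 3.10. $\square$

**Theorem 3.12 (Dichotomy)** *Let $\mathcal C$ be a minor-closed class of finite graphs, and take any concept language between $\mathcal{ALC}$ and $\mathcal{ALCNR}$. If $\mathcal C$ has bounded treewidth or contains all graphs, then $\mathcal C$-satisfiability of knowledge bases is in EXPTIME. Otherwise it is undecidable, even with one role name and an empty ABox.*

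*Proof.* A minor-closed class of unbounded treewidth contains every planar graph (Robertson & Seymour, 1986). If it does not contain all graphs, it excludes some $K_t$ as a minor, and Theorem 3.11 applies.

For the class of all graphs, the problem is ordinary satisfiability, by the finite model property (Buchheit et al., 1993). That problem is in EXPTIME (Tobies, 2001).

Finally, let $\mathcal C$ have bounded treewidth. It is defined by finitely many excluded minors (Robertson & Seymour, 2004), and hence in monadic second-order logic. So a fixed finite automaton recognizes it on tree-decompositions of the given width (Courcelle, 1990).

Build candidate models bottom-up along such decompositions, by introducing an element, forgetting an element, or joining two pieces with the same bag. For each piece, record:

- the automaton state, the role atoms within the bag, and the set of forgotten individuals;
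- for each bag element, its individual name if any, and a guessed set of true subconcepts of $\Sigma$;
- for each bag element and each quantification or number restriction in $\Sigma$, the number of relevant forgotten successors, truncated just above the threshold of that subconcept.

When an element is forgotten, each of its successors has been counted or is in the bag. We can then check its guessed set, the inclusions and its concept assertions. A role assertion is checked when the first of its individuals is forgotten. We accept when the bag is empty, each individual has been used exactly once, and the automaton accepts. There are exponentially many records, also with numbers in binary, and the reachable ones are computed by saturation. $\square$

**Corollary 3.13**

1. *No computable function of the size of an $\mathcal{ALC}$-TBox bounds the size of its smallest finite planar model, when there is one.*
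2. *For a satisfiable $\mathcal{ALC}$-TBox $\mathcal T$, let $g(\mathcal T)$ be the least Euler genus of the graph of a finite model. For no function $f:\mathbb N\to\mathbb N$ can one compute from $\mathcal T$ a number between $g(\mathcal T)$ and $f(g(\mathcal T))$.*

*Proof.* A computable bound would allow exhaustive search. For the second claim, choose $t$ such that $K_t$ has Euler genus greater than $f(0)$. An ordinary satisfiability test, followed by the supposed algorithm, would separate the two cases of Theorem 3.11. $\square$

## 4. Relation to previous work

### 4.1 Reasoning over Restricted Models

Seese (1991) showed that a class of graphs with a decidable monadic second-order theory, with quantification over edge sets, has bounded treewidth. That logic can describe a grid minor directly. Theorem 3.12 shows that, on proper minor-closed classes of finite graphs, the same boundary already holds for basic modal logic with a global axiom. The decidable cases of our theorem are applications of known results. The new part is the undecidability of all the others.

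Modal logics can also be undecidable over frames defined by universal first-order sentences (Hemaspaandra & Schnoor, 2011; Michaliszyn, Otop, & Witkowski, 2012). There the frame condition is designed to produce the grid. Our classes contain all finite trees, and membership in them never demands an edge or an identification. Gaggl, Rudolph, and Schweizer (2016) restrict models by fixing the domain, which keeps the search finite.

Book and Chandra (1976) showed that some regular languages have no planar deterministic automaton. Bonfante and Deloup (2018) used Euler's formula to study the least genus of such an automaton, and raised the question of its computability. Deterministic automata correspond to systems in which each port permits exactly one type. Corollary 3.13 gives a negative answer for the version with a choice of types. It does not settle their question.

### 4.2 Proof Techniques

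Forcing borders to appear by means of an aperiodic background is an idea from the periodic domino problem (Gurevich & Koryakov, 1972; Jeandel, 2010). Ordinary aperiodicity is insufficient here. An aperiodic tile set can still tile closed surfaces of higher genus (see Chazottes, Gambaudo, & Gautero, 2014).

Lemma 3.1 supplies the stronger property that we need. Its use of Beatty sequences and bounded carries follows Kari (1996). Forcing an algebraic slope through linear relations between projected areas is familiar from quasiperiodic tilings (Bédaride & Fernique, 2015). We add the rank bound, which makes these relations effective in the presence of a fixed number of defects.

The choice of a smallest side in Lemma 3.7, the pursuit argument in Lemma 3.8, and the use of homologous paths in Lemma 3.9 are standard methods of graph minor theory. Here they are applied to a graph that need not contain the intended grids as subgraphs.

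### 4.3 Inclusions versus Terminological Cycles

The simulation of inclusions by cycles due to Buchheit et al. (1993, Theorem 4.2) preserves both cases of Theorem 3.11. Let $C_{\mathcal T}$ be the conjunction of the concepts $\neg C\sqcup D$ for $C\sqsubseteq D$ in $\mathcal T$. For a fresh name $A$, take the single cyclic specification $A\sqsubseteq C_{\mathcal T}\sqcap\forall R.A$ and the assertion $A(a)$.

A model of $\mathcal T$ expands to a model of these two statements with the same graph. Conversely, a model of the two statements, restricted to $A$, is a model of $\mathcal T$ on a subgraph. Thus one terminological cycle and one assertion suffice for undecidability.

## 5. Discussion

Restricting the admissible models can turn a decidable reasoning problem into an undecidable one. For the languages studied here, a proper minor-closed restriction on finite models admits a complete and terminating procedure only if it bounds the treewidth. In particular, no computable refinement of the choice of witnesses can both terminate and find a finite planar model whenever there is one.

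The negative result passes to every logic into which $\mathcal{ALC}$-TBoxes translate without changing the graph. This includes the two-variable and guarded fragments of first-order logic. By stating the TBox at all points reachable from a root, it also includes PDL, CTL and the modal $\mu$-calculus.

Both finiteness and the excluded minor matter. If infinite models are admitted, every satisfiable $\mathcal{ALCNR}$-TBox has a tree model. If finite models are merely required to have bounded degree, the problem is decidable, because the requirement is expressible in two-variable logic with counting (Grädel, Otto, & Rosen, 1997).

Our reduction needs disjunction in the inclusions (4), so it leaves the corresponding classification open for $\mathcal{FL}_0$ and $\mathcal{EL}$. We have also made no attempt to estimate the constants that depend on $t$.
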